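\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Mirror Descent for Monotone Mean-Field Games\\ in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Mean-Field Game (MFG), each agent of a large population maximizes a cumulative reward that depends on the occupancy measure of the population. A standard solver is Online Mirror Descent (OMD), which plays the softmax of its accumulated Q-values. Its continuous-time limit converges in strictly monotone games, but convergence of the unregularized iteration itself has remained open.
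In this paper, we settle this question by treating OMD as a policy gradient method with a policy-dependent reward. Strict monotonicity suffices for vanishing step sizes, yet there is a strictly monotone game in which every constant step size fails. A constant step size does work in all cocoercive games, which include smooth concave potential games and Lipschitz strongly monotone games. There the regret is bounded by a constant that involves neither the number of states nor any coverage coefficient. In potential games, the last iterate has potential gap $O(1/t)$ and exploitability $O(1/\sqrt t)$, and both rates are tight. In a fixed smooth strongly monotone game, the exploitability of the last iterate either decays geometrically or is exactly of order $1/t^2$, and we determine which case occurs.
\end{abstract}

\section{Introduction}
A Mean-Field Game (MFG) is a sequential decision problem shared by a continuum of identical agents \cite{lasry,huang}. Each agent moves in a Markov decision process, and its reward depends on where the rest of the population is. A policy is an equilibrium if it is optimal for one agent when all the others follow it. The quality of a policy is measured by its exploitability, the amount that one agent gains by deviating. The best understood games are the monotone ones, in which agents dislike crowds.\\

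Equilibria can be sought by fixed-point iteration, by fictitious play \cite{perrin}, or by the Online Mirror Descent (OMD) of P\'erolat et al.\ \cite{perolat}. OMD is attractive for large games because each iteration only evaluates the current policy. P\'erolat et al.\ proved that its continuous-time limit converges under strict monotonicity. Later discrete-time guarantees add a regularizer to the game or change the update \cite{zhang2023,isobe,moreno,mirrorprox}. The recent account of Guo and Lauri\`ere \cite{guo} notes that the discrete iteration still requires a separate analysis, including conditions on the step sizes.\\

We give this analysis. Our starting point is the policy gradient theorem for general utilities of Kumar et al.\ \cite{kumar}: a non-linear function of the occupancy measure is differentiated with the ordinary Q-values of a reward that moves with the policy. OMD uses exactly such Q-values. Fast rates for a fixed reward rest on the fact that the value of every state improves at each step \cite{agarwal}, and this fails when the reward moves. We show that it survives, up to a second-order error, for the reward at equilibrium, which the algorithm never sees. This gives bounded regret and convergence with a constant step size (Theorem~\ref{thm:main}), and then tight last-iterate rates (Theorems~\ref{thm:potential} and~\ref{thm:exact}). Theorem~\ref{thm:steps} describes what happens under strict monotonicity alone.

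\section{Background and Notations}

\textit{Notations} \quad We write $\ip{\cdot}{\cdot}$ for the dot product, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set. For $\nu\in\mathbb{R}^{\St\times\Ac}$ we put $\nu(s)=\sum_a\nu(s,a)$.

The dynamics are given by a finite state space $\St$, a finite action space $\Ac$, an initial distribution $q$ and a kernel $P$ that does not depend on the population. We treat two models together. In the finite-horizon model \cite{perolat}, an episode has $H$ steps, time is part of the state, and $P$ vanishes at the last step. In the discounted model \cite{geist}, $P$ is $\gamma$ times a stochastic kernel and $H=1/(1-\gamma)$. Missing mass in $P$ ends the episode. States that no policy can reach are removed.

For a policy $\pi$, let $\beta^\pi_{s,a}$, $\beta^\pi_s$ and $\mu^\pi$ be the vectors of expected visits to state-action pairs, starting from $(s,a)$, from $s$ and from $q$ respectively. Each has total mass at most $H$. The occupancy measures $\mu^\pi$ form the polytope \cite{puterman}
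\begin{equation}
\K=\Big\{\mu\ge0:\ \mu(s)-\sum_{s',a'}P(s|s',a')\mu(s',a')=q(s)\ \text{ for all } s\Big\}.
\end{equation}
Let $\T$ be the linear space of solutions to these equations with $q$ replaced by $0$. It contains $\beta^{\pi'}_s-\beta^\pi_s$ and $v^\pi_{s,a}:=\beta^\pi_{s,a}-\beta^\pi_s$. As $\K$ has a strictly positive point, every element of $\T$ is a multiple of a difference of two points of $\K$.

For a reward vector $r$, the value, Q-value and advantage are $V^\pi_r(s)=\ip{r}{\beta^\pi_s}$, $Q^\pi_r(s,a)=\ip{r}{\beta^\pi_{s,a}}$ and $A^\pi_r(s,a)=\ip{r}{v^\pi_{s,a}}$. Since $A^\pi_r=r+PV^\pi_r-V^\pi_r$, and $A^\pi_r(s,\cdot)$ has mean zero under $\pi(\cdot|s)$,
\begin{equation}\label{eq:pd}
\ip{A^\pi_r}{v}=\ip{r}{v}\ \text{ for } v\in\T,\qquad \ip{A^\pi_r}{\beta^\pi_s}=\ip{A^\pi_r}{\mu^\pi}=0.
\end{equation}
This is the performance difference lemma \cite{kakadelangford}. We measure rewards by the seminorm
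\[
\|r\|:=\max\{\ip{r}{v}:v\in\T,\ \|v\|_1\le1\}\le\|r\|_\infty .
\]
Two Q-values at the same state differ by at most $2H\|r\|$. Hence
\begin{equation}\label{eq:var}
|A^\pi_r(s,a)|\le2H\|r\|,\qquad \sum_a\pi(a|s)A^\pi_r(s,a)^2\le H^2\|r\|^2 .
\end{equation}

A game is a continuous map $R:\K\to\mathbb{R}^{\St\times\Ac}$, and we put $B=\max_{\mu\in\K}\|R(\mu)\|$. The exploitability of $\mu$ is
\begin{equation}
\Ex(\mu):=\max_{\nu\in\K}\ip{R(\mu)}{\nu-\mu},
\end{equation}
and $\mu$ is an equilibrium if $\Ex(\mu)=0$. Equilibria exist by the Hartman--Stampacchia theorem \cite{hartman}: if $C\subset\mathbb{R}^n$ is nonempty, compact and convex and $F:C\to\mathbb{R}^n$ is continuous, then some $x\in C$ satisfies $\ip{F(x)}{x'-x}\le0$ for all $x'\in C$.

The game is \emph{monotone} if $\ip{R(\mu)-R(\nu)}{\nu-\mu}\ge0$ on $\K$. It is \emph{cocoercive} with constant $L>0$ if
\begin{equation}\label{eq:coco}
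\|R(\mu)-R(\nu)\|^2\le L\,\ip{R(\mu)-R(\nu)}{\nu-\mu}\qquad\text{for all }\mu,\nu\in\K .
\end{equation}
Strict and strong monotonicity refer to a representation
\begin{equation}\label{eq:sep}
R(\mu)=r_0+\Phi^\top g(\Phi\mu),
\end{equation}
where $\Phi$ is a matrix and $g$ is continuous on $\Phi\K$. In the setting of Lasry and Lions, $\Phi\mu$ is the state marginal of $\mu$. The choice $\Phi=I$ allows interaction through actions. The game is \emph{strictly monotone} if $\ip{g(m)-g(m')}{m'-m}>0$ for $m\ne m'$. It is \emph{strongly monotone} if $g$ is Lipschitz and this quantity is at least $\alpha|m-m'|^2$ for some $\alpha>0$. Strongly monotone games are cocoercive: if $\|R(\mu)-R(\nu)\|\le L_0|\Phi\mu-\Phi\nu|$, then \eqref{eq:coco} holds with $L=L_0^2/\alpha$.

\section{Mirror Descent for Cocoercive Games}\label{sec:main}

OMD starts from the uniform policy $\pi_0$. With $\mu_t=\mu^{\pi_t}$, $R_t=R(\mu_t)$ and step size $\eta>0$, it sets $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta Q^{\pi_t}_{R_t}(s,a))$. Writing $A_t=A^{\pi_t}_{R_t}$, this is
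\begin{equation}\label{eq:omd}
\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\eta A_t(s,a)-z_t(s),\qquad z_t(s):=\log\sum_a\pi_t(a|s)e^{\eta A_t(s,a)}\ge0,
\end{equation}
where the sign of $z_t$ follows from Jensen's inequality.

Kumar et al.\ \cite{kumar} show that $\mathrm{d}\mu^\pi=\sum_{s,a}\mu^\pi(s)\,\mathrm{d}\pi(a|s)\,\beta^\pi_{s,a}$. Pairing this with $\nabla f(\mu^\pi)$ gives their policy gradient for a utility $f$. So when $R=\nabla f$, the update \eqref{eq:omd} is the natural policy gradient \cite{kakade} of $f$. The formula does not need $R$ to be a gradient, and it has an exact version for finite steps,
\begin{equation}\label{eq:finite}
\mu^{\pi'}-\mu^\pi=\sum_{s,a}\mu^\pi(s)\big(\pi'(a|s)-\pi(a|s)\big)\,v^{\pi'}_{s,a}.
\end{equation}
Indeed, by \eqref{eq:pd} both sides have dot product $-\ip{A^{\pi'}_r}{\mu^\pi}$ with any $r$. To bound the size of a step, we use the conditional relative entropy
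\[
D(\nu,\pi):=\sum_{s,a}\nu(s,a)\log\frac{\nu(s,a)}{\nu(s)\,\pi(a|s)}\ge0 .
\]
It satisfies the following form of Pinsker's inequality, proved in Appendix~\ref{app:occ}:
\begin{equation}\label{eq:pinsker}
\|\beta^{\pi'}_s-\beta^\pi_s\|_1^2\le2H^2D(\beta^{\pi'}_s,\pi),\qquad
\|\mu^{\pi'}-\mu^\pi\|_1^2\le2H^2D(\mu^{\pi'},\pi).
\end{equation}
Pairing \eqref{eq:omd} with any $\nu\in\K$ and using \eqref{eq:pd}, we get
\begin{equation}\label{eq:regret}
\eta\ip{R_t}{\nu-\mu_t}=D(\nu,\pi_t)-D(\nu,\pi_{t+1})+\sum_s\nu(s)z_t(s).
\end{equation}
The last term is the obstacle. It measures the motion of the policy at the states of $\nu$, which the population may hardly visit. Bounding it by $O(\eta^2)$ gives only $O(\sqrt T)$ regret after $T$ steps, with $\eta$ tuned to $T$.

Fix an equilibrium $\mu^*$ and put $R^*=R(\mu^*)$. Let $V^*$ and $A^*\le0$ be the value and advantage of a policy $\pi^\circ$ that is optimal for $R^*$ from every state. Define
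\[
u_t(s)=V^*(s)-V^{\pi_t}_{R^*}(s),\qquad e_t=\|R_t-R^*\|,\qquad \delta_t=\ip{R_t}{\mu^*-\mu_t}.
\]
Note that $0\le u_t(s)\le2H\|R^*\|$. The next lemma controls $z_t$ at every state, visited or not.

\begin{lemma}\label{lem:key}(Improvement for the Equilibrium Reward) For all $s$ and $t$,
\[
z_t(s)\le\eta\big(u_t(s)-u_{t+1}(s)\big)+\tfrac12\eta^2H^2e_t^2 .
\]
\end{lemma}
\begin{proof}
Let $v=\beta^{\pi_{t+1}}_s-\beta^{\pi_t}_s$ and $K=D(\beta^{\pi_{t+1}}_s,\pi_t)$. By \eqref{eq:pd} and \eqref{eq:omd},
\[
\eta\ip{R_t}{v}=\eta\ip{A_t}{\beta^{\pi_{t+1}}_s}=K+\sum_{s'}\beta^{\pi_{t+1}}_s(s')z_t(s')\ge K+z_t(s).
\]
By \eqref{eq:pinsker}, $\eta\ip{R_t-R^*}{v}\le\eta e_tH\sqrt{2K}\le K+\tfrac12\eta^2H^2e_t^2$. Subtract the second inequality from the first, and use $\ip{R^*}{v}=u_t(s)-u_{t+1}(s)$.
\end{proof}

This suggests the Lyapunov function
\[
\Psi_t(\nu):=D(\nu,\pi_t)+\eta\sum_s\nu(s)u_t(s)\ge0,
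\]
which starts at $\Psi_0(\nu)\le H\log|\Ac|+2\eta H^2\|R^*\|$. In a cocoercive game,
\begin{equation}\label{eq:delta}
\delta_t\ge e_t^2/L+\ip{R^*}{\mu^*-\mu_t},
\end{equation}
and both terms on the right are nonnegative. If $\eta LH^3\le1$, then \eqref{eq:regret}, Lemma~\ref{lem:key} and \eqref{eq:delta} give
\begin{equation}\label{eq:onestep}
\eta\ip{R_t}{\nu-\mu_t}\le\Psi_t(\nu)-\Psi_{t+1}(\nu)+\tfrac12\eta\delta_t .
\end{equation}
In particular, for $\nu=\mu^*$,
\begin{equation}\label{eq:descent}
\Psi_{t+1}(\mu^*)\le\Psi_t(\mu^*)-\tfrac12\eta\delta_t .
\end{equation}
We can now state the convergence theorem.

\begin{theorem}\label{thm:main}(Convergence of OMD with a Constant Step Size)
Let the game be cocoercive with constant $L$, let $\eta\le1/(LH^3)$, and put $\Gamma=H\log|\Ac|/\eta+2BH^2$. Then for all $T\ge1$,
\begin{equation}\label{eq:main}
\max_{\nu\in\K}\sum_{t<T}\ip{R_t}{\nu-\mu_t}\le2\Gamma,\qquad
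\frac1T\sum_{t<T}\Ex(\mu_t)\le\frac{2\Gamma}{T}+2H\sqrt{\frac{2L\Gamma}{T}} .
\end{equation}
Moreover, $\mu_t$ converges to an equilibrium whose support contains the support of every equilibrium.
\end{theorem}
\begin{proof}
We have $\Psi_0\le\eta\Gamma$, so summing \eqref{eq:descent} gives $\sum_t\delta_t\le2\Gamma$. Summing \eqref{eq:onestep} then gives the first bound. For any $\nu\in\K$, the optimality of $\mu^*$ for $R^*$ and \eqref{eq:delta} give
\[
\ip{R_t}{\nu-\mu_t}\le\ip{R^*}{\mu^*-\mu_t}+2He_t\le\delta_t+2H\sqrt{L\delta_t}.
\]
The second bound follows by Cauchy--Schwarz. Also $\Ex(\mu_t)\to0$, so every limit point of $(\mu_t)$ is an equilibrium.

Since $\sum_te_t^2<\infty$ and $z_t,u_t\ge0$, Lemma~\ref{lem:key} shows that $u_t(s)$ converges and $\sum_tz_t(s)<\infty$ for every $s$. Thus $A^{\pi_t}_{R^*}=A^*+u_t-Pu_t$ has a limit $A_\infty$, and $A_t\to A_\infty$ by \eqref{eq:var}. If $A_\infty(s,a)>0$, then \eqref{eq:omd} would give $\log\pi_t(a|s)\to+\infty$. Hence $A_\infty\le0$, and $u_t(s)=\ip{A^{\pi_t}_{R^*}}{\beta^{\pi^\circ}_s}$ has a nonpositive limit. Therefore
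\begin{equation}\label{eq:Alimit}
u_t\to0\quad\text{and}\quad A_t\to A^* .
\end{equation}

So far $\mu^*$ was an arbitrary equilibrium. Now take it to be a limit point of $(\mu_t)$. Along a subsequence converging to $\mu^*$, we have $\pi_t(a|s)\to\mu^*(s,a)/\mu^*(s)$ whenever $\mu^*(s)>0$, and so $\Psi_t(\mu^*)\to0$. By \eqref{eq:descent}, the whole sequence $\Psi_t(\mu^*)$ tends to $0$. Then $\mu_t\to\mu^*$ by \eqref{eq:pinsker}.

Finally, let $\nu$ be any equilibrium. Applying \eqref{eq:descent} with $\nu$ in the role of $\mu^*$ shows that $D(\nu,\pi_t)$ is bounded. So $\pi_t$ is bounded away from $0$ on the support of $\nu$. Each pair in that support is reached from $q$ by a finite path inside it. Hence $\mu_t$ is bounded away from $0$ there as well.
\end{proof}

Neither the step size nor the bounds involve $|\St|$ or the probability of reaching any state. This matters in the finite-horizon model, where $q$ is supported on the first time step only. The equilibrium need not be unique.

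\section{Mirror Descent with a Potential}

Suppose that $R=\nabla f$, where $f$ is concave on $\K$ and
\begin{equation}\label{eq:smooth}
\|R(\mu)-R(\nu)\|\le L\|\mu-\nu\|_1\qquad\text{for all }\mu,\nu\in\K .
\end{equation}
The equilibria are then the maximizers of $f$, so this is reinforcement learning with a concave utility \cite{geist}. An example is any congestion reward $r_0(s,a)+g_s(\mu(s))$ with each $g_s$ Lipschitz and nonincreasing. Strict monotonicity is not needed.

Such a game is cocoercive with the same constant $L$. This is a version of the Baillon--Haddad theorem, and we prove it for our seminorm in Appendix~\ref{app:potential}. Next, \eqref{eq:regret} with $\nu=\mu_{t+1}$ gives $\eta\ip{R_t}{\mu_{t+1}-\mu_t}\ge D(\mu_{t+1},\pi_t)$. Together with \eqref{eq:smooth} and \eqref{eq:pinsker}, this yields
\[
f(\mu_{t+1})-f(\mu_t)\ge\ip{R_t}{\mu_{t+1}-\mu_t}-\tfrac L2\|\mu_{t+1}-\mu_t\|_1^2\ge\Big(\frac1\eta-LH^2\Big)D(\mu_{t+1},\pi_t).
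\]
So the gap $\Delta_t=\max_\K f-f(\mu_t)$ is nonincreasing when $\eta\le1/(LH^3)$. Concavity gives $\Delta_t\le\delta_t$, and hence $(T+1)\Delta_T\le\sum_t\delta_t\le2\Gamma$.

To pass to exploitability, move from $\mu_T$ a fraction $\lambda\in[0,1]$ of the way to a best response. By \eqref{eq:smooth}, $\Delta_T\ge\lambda\Ex(\mu_T)-2LH^2\lambda^2$. Taking $\lambda=\min\{1,\Ex(\mu_T)/(4LH^2)\}$, we arrive at the following.

\begin{theorem}\label{thm:potential}(Last Iterate in Potential Games)
If $R=\nabla f$ with $f$ concave, \eqref{eq:smooth} holds and $\eta\le1/(LH^3)$, then for all $T\ge0$,
\[
\Delta_T\le\frac{2H\log|\Ac|/\eta+4BH^2}{T+1},\qquad
\Ex(\mu_T)\le\max\Big\{2\Delta_T,\ 2H\sqrt{2L\Delta_T}\Big\}.
\]
\end{theorem}
\begin{proof}
Both bounds were derived before the statement.
\end{proof}

For a linear utility, $L$ can be taken arbitrarily small, and we recover the rate of Agarwal et al.\ \cite{agarwal} for every step size. The order $1/(\eta T)$ of the gap is already attained by two actions with fixed rewards $1/(\eta T)$ and $0$, where $\Delta_T=1/((1+e)\eta T)$. The square root in the second bound is also necessary, as we show in Appendix~\ref{app:potential}.

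\begin{proposition}\label{prop:lower}
There is an absolute constant $T_0$ such that, whenever $\eta T\ge T_0$, some game with one state, three actions, $H=L=1$, $B\le2$ and a concave quadratic potential has $\Ex(\mu_T)\ge1/(25\sqrt{\eta T})$.
\end{proposition}

\section{Exact Rates for Strongly Monotone Games}

The game in Proposition~\ref{prop:lower} is chosen after $T$. We now fix a strongly monotone game and let time grow. Adding the equilibrium conditions of two equilibria shows that they have the same image $m^*$ under $\Phi$, and so the same reward $R^*$. The set of equilibria is therefore the polytope
\begin{equation}\label{eq:eqset}
\K^*=\{\nu\in\K:\ \Phi\nu=m^*,\ \ip{R^*}{\nu}\ge\ip{R^*}{\mu^*}\},
\end{equation}
and $\delta_t$ does not depend on the choice of $\mu^*\in\K^*$. These facts use only strict monotonicity.

We call the game \emph{degenerate} if some maximizer of $\ip{R^*}{\cdot}$ over $\K$ uses a state-action pair that no equilibrium uses. Such a pair is hard to eliminate, because its disadvantage vanishes in the limit.

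\begin{theorem}\label{thm:exact}(Exact Last-Iterate Rate)
Let the game be strongly monotone, let $L$ satisfy \eqref{eq:coco}, let $\eta\le1/(LH^3)$, and let $\mu^*=\lim_t\mu_t$. The following hold with constants that depend on the game and on $\eta$.
\begin{enumerate}
\item[(a)] Both $\|\mu_t-\mu^*\|_1$ and $\Ex(\mu_t)$ are $O(1/t)$.
\item[(b)] If the game is not degenerate, both decay geometrically.
\item[(c)] Suppose that the game is degenerate and that, for some matrix $M$,
\begin{equation}\label{eq:taylor}
g(m)=g(m^*)-M(m-m^*)+O(|m-m^*|^2)\qquad\text{on }\Phi\K .
\end{equation}
Then $\|\mu_t-\mu^*\|_1=\Theta(1/t)$ and $\Ex(\mu_t)=\Theta(1/t^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Condition \eqref{eq:taylor} holds if $g$ is twice differentiable at $m^*$. The matrix $M$ need not be symmetric, so no potential is assumed.

In case (c) the reward is off by order $1/t$, and one might expect an agent to gain that much by deviating. However, the leading error in the reward is what drives the population out of the unused pairs. It penalizes every best response to $R^*$ that enters them, and it vanishes along the support of $\mu^*$. Only the second-order error can be exploited. The constants cannot be uniform over games, since the example behind Proposition~\ref{prop:lower} is strongly monotone with $\alpha=1$.

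The crowd-aversion reward $r_0(s,a)-\log\mu(s)$, common in experiments \cite{perrin,perolat}, is unbounded. Appendix~\ref{app:exact} shows that Theorem~\ref{thm:exact} still applies to it for all sufficiently small constant step sizes.

\section{Algorithm}

Algorithm~\ref{alg:omd} is the method of \cite{perolat} with the entropy mirror map, written for a general step size sequence. An iteration consists of one occupancy computation and one policy evaluation. The equilibrium reward and the function $\Psi_t$ appear only in the analysis.

\begin{algorithm}[h]
\caption{Online Mirror Descent for Mean-Field Games \cite{perolat}}\label{alg:omd}
\begin{algorithmic}
\State Input: step sizes $\eta_t>0$. Set $\theta_0(s,a)=0$ for all $(s,a)$.
\For{$t=0,1,2,\dots$}
\State Set $\pi_t(a|s)\propto\exp\theta_t(s,a)$.
\State Compute the occupancy measure $\mu_t$ of $\pi_t$ and the reward $R_t=R(\mu_t)$.
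\State Evaluate $\pi_t$ for this reward and set $\theta_{t+1}=\theta_t+\eta_tQ^{\pi_t}_{R_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In a cocoercive game, the previous sections justify the constant choice $\eta_t=1/(LH^3)$. The continuous-time theory assumes only strict monotonicity. Under that assumption the answer depends on the schedule, as we prove in Appendix~\ref{app:steps}.

\begin{theorem}\label{thm:steps}(Step Sizes under Strict Monotonicity)
\begin{enumerate}
\item[(a)] If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\Ex(\mu_t)\to0$ in every strictly monotone game.
\item[(b)] There is a strictly monotone game, with three actions and a polynomial reward, in which $\Ex(\mu_t)\not\to0$ for every constant step size $\eta>0$.
\end{enumerate}
\end{theorem}

\section{Discussion}
Fictitious play \cite{perrin} and OMD \cite{perolat} for finite monotone MFGs were analyzed in continuous time, the former with exploitability $O(1/t)$. In discrete time, Zhang et al.\ \cite{zhang2023} study regularized games, and Isobe et al.\ \cite{isobe} reach the unregularized equilibrium through a sequence of regularized problems. Ayd{\i}n et al.\ \cite{aydin} use a monotone inclusion method that solves a quadratic program at each step. The closest result to Theorem~\ref{thm:exact} is \cite{mirrorprox}, which proves $O(1/t)$ last-iterate bounds on distance and exploitability for Mirror-Prox, under Lipschitz and quantitative monotonicity assumptions. Part (a) gives these rates for plain OMD, and parts (b) and (c) improve the exploitability to $O(1/t^2)$ for smooth rewards. For variational inequalities without dynamics, the contrast between geometric and $1/t$ decay of the distance at the boundary is studied by Azizian et al.\ \cite{azizian}, and gradient play in cocoercive games by Lin et al.\ \cite{lin2020}.

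Geist et al.\ \cite{geist} identified concave utilities with potential MFGs. The use of $\nabla f(\mu^\pi)$ as a reward in policy gradient also appears in \cite{zhang2021}. For concave utilities, Moreno et al.\ \cite{moreno} obtain $O(1/\sqrt T)$ for a mirror step that solves a regularized control problem. Lin et al.\ \cite{lin2026} obtain $\widetilde O(1/\sqrt T)$ for the natural policy gradient with estimated dynamics. With exact gradients, Zhou et al.\ \cite{zhou} obtain $O(LH^5\log|\Ac|\log T/T)$ for the best iterate of a double-loop method, on smooth functions of several values. With $\eta=1/(LH^3)$, Theorem~\ref{thm:potential} gives $O((LH^4\log|\Ac|+BH^2)/T)$ for the last iterate of the single-loop method.

Several ingredients of our proofs are borrowed. Identity \eqref{eq:regret} goes back to \cite{evendar,agarwal}, and Lemma~\ref{lem:key} with $e_t=0$ is the improvement lemma of \cite{agarwal}. The Lyapunov function in Step 4 of Appendix~\ref{app:exact} is modeled on the one for Lotka--Volterra systems \cite{goh}. Theorem~\ref{thm:steps}(a) follows a standard argument for variationally stable games \cite{mertikopoulos}, and part (b) builds on the outward spiral of multiplicative weights in zero-sum games \cite{bailey}.

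Our results assume exact Q-values and transitions that do not depend on the population. We do not know whether the power $H^3$ in the step size is necessary, or whether cocoercive games without a potential admit a uniform last-iterate rate.

\appendix

\section{Occupancy Measures}\label{app:occ}
\begin{proof}[Proof of Eqn.~\ref{eq:pinsker}]
Write $\beta^\pi_s=\sum_{n\ge0}\omega_np_n^\pi$, where $p^\pi_n$ is the law of the $n$-th state-action pair of the undiscounted chain started at $s$. In the discounted model, $\omega_n=\gamma^n$. In the finite-horizon model, $\omega_n=1$ and the sum stops at the end of the episode. In both cases $\omega_0=1$ and $\sum_{n\ge j}\omega_n\le H\omega_j$.

Let $k_j$ be the expectation of $\mathrm{KL}(\pi'(\cdot|s_j)\,\|\,\pi(\cdot|s_j))$ under $\pi'$, so that $D(\beta^{\pi'}_s,\pi)=\sum_j\omega_jk_j$. The chain rule for relative entropy and Pinsker's inequality give $\|p^{\pi'}_n-p^\pi_n\|_1^2\le2\sum_{j\le n}k_j$. By Cauchy--Schwarz,
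\[
\|\beta^{\pi'}_s-\beta^\pi_s\|_1^2\le H\sum_n\omega_n\|p^{\pi'}_n-p^\pi_n\|_1^2\le2H\sum_jk_j\sum_{n\ge j}\omega_n\le2H^2D(\beta^{\pi'}_s,\pi).
\]
The same argument applies to the chain started from $q$.
\end{proof}

\section{Potential Games}\label{app:potential}
\begin{proof}[Proof that concavity and \eqref{eq:smooth} imply \eqref{eq:coco}]
We localize the usual argument, as is done for open sets in \cite{wachsmuth}. By continuity, we may assume that all entries of $\mu$ and $\nu$ are at least some $c>0$. Cut the segment from $\mu$ to $\nu$ into $n$ equal pieces of $\ell_1$-length at most $c$.

Let $x,y$ be the ends of one piece and $d=\|R(y)-R(x)\|$. Choose $v\in\T$ with $\|v\|_1\le d/L$ and $\ip{R(y)-R(x)}{v}=d^2/L$. By \eqref{eq:smooth}, $\|v\|_1\le c$, so $y+v\in\K$. Smoothness and concavity give
\[
f(y)+\ip{R(y)}{v}-\frac{d^2}{2L}\le f(y+v)\le f(x)+\ip{R(x)}{y+v-x}.
\]
Thus $d^2/(2L)\le f(x)-f(y)+\ip{R(x)}{y-x}$. Adding the same inequality with $x$ and $y$ exchanged gives $d^2\le L\ip{R(x)-R(y)}{y-x}$. On each piece $y-x=(\nu-\mu)/n$. If $d_i$ is the value of $d$ on the $i$-th piece, then
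\[
\|R(\mu)-R(\nu)\|^2\le n\sum_{i=1}^nd_i^2\le L\ip{R(\mu)-R(\nu)}{\nu-\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\epsilon=(3\eta T)^{-1/2}$, which is at most $1/2$ if $T_0$ is large. On the simplex with three actions, put
\[
x=\mu(1)-\mu(2),\qquad y=\mu(3),\qquad w=y-\epsilon\big(x-\tfrac14\big),\qquad f=\epsilon^2x-\tfrac12w^2 .
\]
Then $R=(\epsilon^2+\epsilon w,\,-\epsilon^2-\epsilon w,\,-w)$. So $B\le2$, and \eqref{eq:smooth} holds with $L=1$. The game has the form \eqref{eq:sep} with $\Phi=(-\epsilon,\epsilon,1)$ and $g(m)=-m-\epsilon/4$.

The policy $\pi_t=\mu_t$ is the softmax of $\eta\sum_{k<t}R_k=(a_t,-a_t,b_t)$, where
\[
a_t+\epsilon b_t=\frac{t}{3T},\qquad a_{t+1}-a_t=\frac1{3T}\Big(\frac54-x_t+\frac{y_t}{\epsilon}\Big).
\]
The increment is positive, so $a_t\ge0$ and $x_t=(1-y_t)\tanh a_t\le a_t$. Hence $\frac54-a_{t+1}\le(1-\frac1{3T})(\frac54-a_t)$, which gives $a_T\ge\frac54(1-e^{-1/3})>0.354$. It follows that $b_T\le-0.02/\epsilon$ and $y_T\le e^{-0.02/\epsilon}$.

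Since $\tanh0.354>0.339$, we have $x_T\ge1/3$ for small $\epsilon$. The third action then earns $-w_T\ge\epsilon/12-y_T$. The population earns $(\epsilon^2+\epsilon w_T)x_T-w_Ty_T=O(\epsilon^2)$, because $w_T=O(\epsilon)$. All constants here are absolute. For $T_0$ large enough we get $\Ex(\mu_T)\ge\epsilon/14\ge1/(25\sqrt{\eta T})$.
\end{proof}

\section{Exact Rates}\label{app:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
All asymptotic notation refers to $t\to\infty$, with the game and $\eta$ fixed. Call a pair $(s,a)$ \emph{optimal} if $A^*(s,a)=0$. By \eqref{eq:pd}, the maximizers of $\ip{R^*}{\cdot}$ over $\K$ are the points of $\K$ supported on optimal pairs. By \eqref{eq:omd} and \eqref{eq:Alimit}, there is $\rho\in(0,1)$ such that $\pi_t(a|s)=O(\rho^t)$ at every pair that is not optimal. Thus $u_t(s)=-\ip{A^*}{\beta^{\pi_t}_s}=O(\rho^t)$.

Let $\U$ be the support of $\mu^*$, and let $\St^*$ be the set of states that occur in $\U$. All pairs in $\U$ are optimal, and by Theorem~\ref{thm:main} every equilibrium is supported on $\U$. On $\St^*$, the policies $\pi_t$ converge to $\pi^*(a|s)=\mu^*(s,a)/\mu^*(s)$. Call the pairs in $(\St^*\times\Ac)\setminus\U$ \emph{exits}, and define
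\[
\ell(v)=\sum_{\text{exits }(s,a)}v(s,a),\quad y_t=\ell(\mu_t),\quad w_t=\Phi\mu_t-m^*,\quad c_t=g(\Phi\mu_t)-g(m^*).
\]
By the flow equations, $\St^*$ contains the support of $q$ and all successors of pairs in $\U$. So the first pair outside $\U$ on any trajectory is an exit, and each $\nu\in\K$ has mass at most $H\ell(\nu)$ outside $\U$. It follows that the game is degenerate exactly when some exit is optimal. (If an exit is optimal, then the policy that is uniform over optimal actions uses it.)

Since $\mu_t(s)$ is bounded away from $0$ on $\St^*$, we have $\pi_t(a|s)=O(y_t)$ at exits. Let $\tilde\pi_t$ be $\pi_t$ with the exits removed and the remaining probabilities renormalized. Visit counts are Lipschitz functions of the policy, so those of $\tilde\pi_t$ and $\pi_t$ differ by $O(y_t)$. Removing the non-optimal pairs instead shows that $\mu_t$ is within $O(\rho^t)$ of a point of $\K$ supported on optimal pairs.

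\medskip\noindent\textit{Step 1: $y_t=O(1/t)$.}
Hoffman's theorem \cite{hoffman} says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. We have $\delta_t\ge\alpha|w_t|^2+\ip{R^*}{\mu^*-\mu_t}$. So by \eqref{eq:eqset} there is $\nu_t\in\K^*$ with $\|\nu_t-\mu_t\|_1=O(\sqrt{\delta_t})$. Both $\nu_t$ and $\mu_t$ tend to $\mu^*$, and $\nu_t$ is supported on $\U$. Hence $D(\nu_t,\pi_t)=O(\sqrt{\delta_t})$.

A state $s$ is visited with probability at least $\mu_t(s)/H$, so $\mu_t\ge\mu_t(s)\beta^{\pi_t}_s/H$ entrywise. For $s\in\St^*$ this gives $u_t(s)=O(\ip{-A^*}{\mu_t})=O(\delta_t)$. Therefore
\[
\psi_t:=\min_{\nu\in\K^*}\Psi_t(\nu)=O(\sqrt{\delta_t}).
\]
Inequality \eqref{eq:descent} holds for every equilibrium, with the same $u_t$ and $\delta_t$. Thus $\psi_{t+1}\le\psi_t-c\psi_t^2$ for some $c>0$ and all large $t$, which gives $\psi_t=O(1/t)$.

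Let $\nu'_t$ attain $\psi_t$. By \eqref{eq:pinsker}, $\nu'_t\to\mu^*$, so $\nu'_t(s)$ is eventually bounded away from $0$ on $\St^*$. If $\pi_t(\cdot|s)$ puts mass $p$ on exits, then any action distribution that avoids exits has relative entropy at least $-\log(1-p)\ge p$ with respect to it. So $y_t=O(D(\nu'_t,\pi_t))=O(1/t)$. If the game is not degenerate, then no exit is optimal and $y_t=O(\rho^t)$.

\medskip\noindent\textit{Step 2: the reward error along the support.}
Let $\T_\U$ consist of the vectors in $\T$ supported on $\U$. Let $\xi_t$ be the orthogonal projection of $c_t$ onto $\mathcal V=\Phi\T_\U$. Since $A^*=0$ on $\U$, \eqref{eq:pd} gives
\begin{equation}\label{eq:xi}
\ip{R_t}{v}=\ip{\xi_t}{\Phi v}\qquad\text{for }v\in\T_\U .
\end{equation}
As $\mu^{\tilde\pi_t}-\mu^*\in\T_\U$, the vector $w_t$ is within $O(y_t)$ of $\mathcal V$. Also $|c_t|=O(|w_t|)$. Hence $\alpha|w_t|^2\le-\ip{c_t}{w_t}\le|\xi_t||w_t|+O(y_t|w_t|)$, so $|w_t|=O(|\xi_t|+y_t)$.

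Call a term \emph{small} if it is $o(|\xi_t|)+O(y_t^2+\rho^t)$. As $\xi_t\to0$ and $y_t\to0$, both $y_t|w_t|$ and $|w_t|^2$ are small. We have
\begin{equation}\label{eq:Aexp}
A_t(s,a)=A^*(s,a)+\ip{c_t}{\Phi v^{\pi_t}_{s,a}}+O(\rho^t),\qquad
z_t(s)=O\Big(\sum_a\pi_t(a|s)A_t(s,a)^2\Big),
\end{equation}
where the second bound holds because $A_t$ is bounded and has mean zero. So $A_t=O(|w_t|+\rho^t)$ on optimal pairs, and $z_t=O(|w_t|^2+\rho^t)$ is small.

For $(s,a)\in\U$, the vector $v^{\tilde\pi_t}_{s,a}$ lies in $\T_\U$, is within $O(y_t)$ of $v^{\pi_t}_{s,a}$, and tends to $v^*_{s,a}:=v^{\pi^*}_{s,a}$. Hence
\begin{equation}\label{eq:AU}
A_t(s,a)=\ip{\xi_t}{\Phi v^*_{s,a}}+\text{small}\qquad\text{for }(s,a)\in\U .
\end{equation}
Now \eqref{eq:finite} and \eqref{eq:omd} give
\[
\mu_{t+1}-\mu_t=\sum_{s,a}\mu_t(s,a)\big(e^{\eta A_t(s,a)-z_t(s)}-1\big)v^{\pi_{t+1}}_{s,a}.
\]
The non-optimal pairs contribute $O(\rho^t)$. The optimal pairs outside $\U$ contribute $O(y_t|w_t|+\rho^t)$. By \eqref{eq:AU}, we are left with
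\begin{equation}\label{eq:motion}
\mu_{t+1}-\mu_t=\eta\sum_{(s,a)\in\U}\mu^*(s,a)\ip{\xi_t}{\Phi v^*_{s,a}}v^*_{s,a}+\text{small}.
\end{equation}
Thus $d_t:=w_{t+1}-w_t=\eta G\xi_t+n_t$, where $n_t$ is small and
\[
G=\sum_{(s,a)\in\U}\mu^*(s,a)\,(\Phi v^*_{s,a})(\Phi v^*_{s,a})^\top .
\]
By \eqref{eq:pd}, each $v\in\T_\U$ equals $\sum_{\U}v(s,a)v^*_{s,a}$. So $G$ is positive definite on $\mathcal V$ and zero on $\mathcal V^\perp$.

Put $b_t=c_{t+1}-c_t$, so that $|b_t|=O(|d_t|)$. By \eqref{eq:var}, \eqref{eq:coco} and the bound on $\eta$,
\[
\ip{b_t}{Gb_t}\le H^3\|R_{t+1}-R_t\|^2\le-\ip{b_t}{d_t}/\eta .
\]
For $N_t=\ip{\xi_t}{G\xi_t}=\ip{c_t}{Gc_t}$, this and strong monotonicity give
\[
N_{t+1}-N_t=\frac2\eta\ip{d_t-n_t}{b_t}+\ip{b_t}{Gb_t}
\le-\frac\alpha\eta|d_t|^2+O(|d_t||n_t|)
\le-\frac{\alpha\eta}{4}|G\xi_t|^2+O(|n_t|^2).
\]
The quantities $|G\xi_t|^2$, $|\xi_t|^2$ and $N_t$ are comparable, since $\xi_t\in\mathcal V$. So there is $\kappa\in(0,1)$ with
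\[
N_{t+1}\le\kappa N_t+O(y_t^4+\rho^{2t})\qquad\text{for all large }t.
\]
By Step 1, $|\xi_t|=O(t^{-2})$. Then \eqref{eq:motion} gives $\|\mu_{t+1}-\mu_t\|_1=O(t^{-2})$, and summing gives $\|\mu_t-\mu^*\|_1=O(1/t)$. If the game is not degenerate, the same steps give geometric bounds. Since $\Ex$ is Lipschitz on $\K$, parts (a) and (b) follow.

For later use, \eqref{eq:Aexp} and \eqref{eq:AU} now show that $A_t=O(1/t)$ on optimal pairs and $A_t=O(t^{-2})$ on $\U$. Exits have probability $O(1/t)$, so
\begin{equation}\label{eq:z}
z_t(s)=O(t^{-2})\ \text{ for all }s,\qquad z_t(s)=O(t^{-3})\ \text{ for }s\in\St^* .
\end{equation}

\medskip\noindent\textit{Step 3: the limiting direction.}
Assume \eqref{eq:taylor} from now on. For $\nu,\nu'\in\K$, apply strong monotonicity to $\mu^*+\epsilon(\nu-\mu^*)$ and $\mu^*+\epsilon(\nu'-\mu^*)$, and let $\epsilon\to0$. This gives
\begin{equation}\label{eq:M}
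\ip{M\Phi v}{\Phi v}\ge\alpha|\Phi v|^2\qquad\text{for }v\in\T .
\end{equation}
Let $\mathcal C$ be the closed convex cone of all $v\in\T$ that are nonnegative outside $\U$ and vanish on non-optimal pairs. We claim that there is $X\in\mathcal C$ such that, with $W=\Phi X$,
\begin{equation}\label{eq:vi}
\ell(v-X)\le\ip{MW}{\Phi v-W}\qquad\text{for all }v\in\mathcal C .
\end{equation}

If $v\in\mathcal C$ and $\Phi v=0$, then $\mu^*+\epsilon v$ is an equilibrium for small $\epsilon>0$, so $v$ is supported on $\U$. Thus $\mathcal N:=\mathcal C\cap\ker\Phi=\T_\U\cap\ker\Phi$ is a subspace on which $\ell$ and $\Phi$ vanish. We have $\mathcal C=\mathcal C'+\mathcal N$ with $\mathcal C'=\mathcal C\cap\mathcal N^\perp$. By compactness, there is $c'>0$ with $|\Phi v|\ge c'|v|$ on $\mathcal C'$.

The Hartman--Stampacchia theorem solves \eqref{eq:vi} with $\mathcal C$ replaced by the intersection of $\mathcal C'$ with a closed ball around $0$. Taking $v=0$ gives $\alpha|\Phi X|^2\le\ell(X)$, which bounds $|X|$ independently of the radius. For a large radius, $X$ is interior to the ball. The inequality then extends to $\mathcal C'$ by convexity, and so to $\mathcal C$. This proves the claim. Replacing $v$ by $X+v$ in \eqref{eq:vi} gives
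\begin{equation}\label{eq:push}
\ip{MW}{\Phi v}\ge\ell(v)\qquad\text{for all }v\in\mathcal C .
\end{equation}

\medskip\noindent\textit{Step 4: $\eta t\,w_t\to W$.}
Put $X_t=\eta t(\mu_t-\mu^*)$ and $W_t=\Phi X_t=\eta t\,w_t$. Both are bounded by Step 2. With $D_t=D(\mu^*,\pi_t)$, define
\[
\Lambda_t=\eta t\,D_t-\ip{X}{\log\pi_t}-\ell(X)\log t .
\]
This sequence is bounded below. Indeed, $\log\pi_t$ is bounded on $\U$, we have $X\ge0$ outside $\U$, and $t\pi_t(a|s)$ is bounded at exits. By \eqref{eq:omd} and \eqref{eq:pd},
\[
\Lambda_{t+1}-\Lambda_t=\eta D_t+\eta(t+1)(D_{t+1}-D_t)-\eta\ip{R_t}{X}+\sum_sX(s)z_t(s)-\ell(X)\log\Big(1+\frac1t\Big).
\]
We expand the first three terms.
\begin{itemize}
\item On $\St^*$ we have $\pi_t-\pi^*=O(1/t)$. By Taylor expansion, $\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_t(\cdot|s))$ equals the mass of $\pi_t(\cdot|s)$ on exits, up to $O(t^{-2})$. So $\eta D_t=\ell(X_t)/t+O(t^{-2})$.
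\item By \eqref{eq:taylor}, $\delta_t=-\ip{c_t}{w_t}+O(\rho^t)=\ip{Mw_t}{w_t}+O(t^{-3})$. By \eqref{eq:regret} and \eqref{eq:z}, $D_{t+1}-D_t=-\eta\delta_t+O(t^{-3})$. So the second term is $-\ip{MW_t}{W_t}/t+O(t^{-2})$.
\item Since $\ip{R^*}{X}=\ip{A^*}{X}=0$, the third term is $-\eta\ip{c_t}{W}=\ip{MW_t}{W}/t+O(t^{-2})$.
\end{itemize}
The fourth term is $O(t^{-2})$ by \eqref{eq:z}. The vector $X_t$ is within $O(t\rho^t)$ of $\mathcal C$, so \eqref{eq:vi} and \eqref{eq:M} give
\begin{align*}
t(\Lambda_{t+1}-\Lambda_t)&=\ell(X_t-X)-\ip{MW_t}{W_t-W}+O(1/t)\\
&\le-\ip{M(W_t-W)}{W_t-W}+O(1/t)\le-\alpha|W_t-W|^2+O(1/t).
\end{align*}
Hence $\sum_t|W_t-W|^2/t<\infty$. By Step 2, $|W_{t+1}-W_t|\le C/t$ for some $C$. If $|W_t-W|\ge\epsilon$, then $|W_k-W|\ge\epsilon/2$ for $t\le k\le(1+\epsilon/(2C))t$. These terms add at least a fixed positive amount to the tail of the series, so this happens for only finitely many $t$. Thus $W_t\to W$.

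\medskip\noindent\textit{Step 5: exploitability.}
We have $\Ex(\mu_t)=\delta_t+\max_\nu\ip{R_t}{\nu-\mu^*}$, where $\nu$ runs over the finitely many vertices of $\K$, and $\delta_t=O(t^{-2})$. Put $v=\nu-\mu^*$. There are three cases.
\begin{itemize}
\item If $\nu$ uses a non-optimal pair, then $\ip{R_t}{v}\to\ip{R^*}{v}<0$.
\item If $\nu$ is supported on $\U$, then $\ip{R_t}{v}=O(|\xi_t|)=O(t^{-2})$ by \eqref{eq:xi}.
\item Otherwise $v\in\mathcal C$, $\ip{R^*}{v}=0$ and $\ell(v)>0$. By Step 4 and \eqref{eq:push},
\[
\eta t\ip{R_t}{v}=\eta t\ip{c_t}{\Phi v}\to-\ip{MW}{\Phi v}\le-\ell(v)<0 .
\]
\end{itemize}
So $\Ex(\mu_t)=O(t^{-2})$. In a degenerate game some $v\in\mathcal C$ has $\ell(v)>0$, and \eqref{eq:push} forces $W\ne0$. Then $|w_t|=\Theta(1/t)$ and $\Ex(\mu_t)\ge\delta_t\ge\alpha|w_t|^2$. This proves (c).
\end{proof}

\noindent\textit{Logarithmic crowd aversion.} Let $R(\mu)(s,a)=r_0(s,a)-\log\mu(s)$, and let $\nu$ maximize the potential $\ip{r_0}{\mu}-\sum_s\mu(s)(\log\mu(s)-1)$ over $\K$. Then $\nu(s)>0$ for all $s$, since otherwise the slope towards a positive point of $\K$ would be $+\infty$. So $\nu$ is an equilibrium.

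As at the end of the proof of Theorem~\ref{thm:main}, there is $c>0$ such that $D(\nu,\pi)\le H\log|\Ac|+2H^2\|R(\nu)\|$ implies $\mu^\pi(s)\ge c$ for all $s$. In particular, $\nu(s)\ge c$. Replace the logarithm below $c/2$ by its tangent at $c/2$. The new game is strongly monotone, has $\nu$ as an equilibrium, and satisfies \eqref{eq:taylor}. Let $L$ be its cocoercivity constant and let $\eta\le\min\{1,1/(LH^3)\}$. By \eqref{eq:descent}, its iterates satisfy $D(\nu,\pi_t)\le\Psi_0(\nu)$, and so $\mu_t(s)\ge c$. The two games therefore have the same iterates, with the same exploitabilities.

\section{Step Sizes}\label{app:steps}
\begin{proof}[Proof of Theorem~\ref{thm:steps}(a)]
The function $\mu\mapsto\ip{R(\mu)}{\mu^*-\mu}$ is the same for all $\mu^*\in\K^*$. It is continuous and nonnegative, and by \eqref{eq:eqset} it vanishes exactly on $\K^*$. Let $\phi_t=\min_{\nu\in\K^*}D(\nu,\pi_t)$. Hoeffding's lemma gives $z_t(s)\le\eta_t^2H^2B^2/2$, so \eqref{eq:regret} yields
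\[
\phi_{t+1}\le\phi_t-\eta_t\delta_t+\tfrac12\eta_t^2H^3B^2 .
\]
Fix $\epsilon>0$. There is $c>0$ such that $\phi_t\ge\epsilon$ implies $\delta_t\ge c$. Otherwise some sequence of iterates with $\phi_t\ge\epsilon$ would have $\mu_t\to\nu\in\K^*$, and then $D(\nu,\pi_t)\to0$ along it, a contradiction.

So for large $t$, the sequence $\phi_t$ drops by at least $c\eta_t/2$ whenever it is at least $\epsilon$, and it never rises by more than $\epsilon$ in one step. Since $\sum_t\eta_t=\infty$, it eventually stays below $2\epsilon$. Thus $\phi_t\to0$. By \eqref{eq:pinsker}, the distance from $\mu_t$ to $\K^*$ tends to $0$, and so does $\Ex(\mu_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}(b)]
Take one state, three actions, $H=1$ and $\Phi=I$. (If action $i$ is made to lead to a new state $i$, where the reward is paid, this becomes a two-step game coupled only through states.) Let $p=(\frac12,\frac14,\frac14)$, let $J$ be a rotation by a right angle in the plane $\T=\{x:\sum_ix_i=0\}$, and put
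\[
R(\mu)=Jx-\tfrac1{30}|x|^2x,\qquad x=\mu-p .
\]
The first term is skew-symmetric, and the second is the gradient of a strictly concave function. So the game is strictly monotone, and $p$ is its only equilibrium. Note that $R(\mu)\in\T$ and $|R(\mu)|\ge|x|$.

We first show that $\pi_t\ne p$ for all $t$. This holds for $t=0$. Suppose that $x=\pi_t-p\ne0$ and $\pi_{t+1}=p$. Let $h=\log(\pi_t/p)$, and let $\lambda=\|h\|_\infty$ be attained at $i$. Then $|x_i|\ge\frac14(1-e^{-\lambda})$, while $|x|\le2\sum_j(p_j-\pi_t(j))_+\le2(1-e^{-\lambda})$. The entries of $h$ and $x$ have the same signs, so
\[
\ip{h}{x}\ge\lambda|x_i|\ge\lambda|x|/8\ge|h||x|/14 .
\]
On the other hand, $\pi_{t+1}=p$ means that the orthogonal projection of $h$ onto $\T$ is $-\eta R_t$. Hence $|h|\ge\eta|x|$ and $\ip{h}{x}=\eta|x|^4/30$. Together these give $|x|^2\ge30/14$, which is impossible because $|x|^2\le2$.

So $D_t=D(p,\pi_t)$ is positive for all $t$. With $x_t=\pi_t-p$, identity \eqref{eq:regret} reads
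\[
D_{t+1}-D_t=z_t-\eta|x_t|^4/30 .
\]
If $\Ex(\mu_t)\to0$, then $x_t\to0$ and $D_t\to0$. In that case $z_t=\frac12\eta^2\mathrm{Var}_{\pi_t}(R_t)+O(|x_t|^3)$. Since the entries of $R_t$ sum to zero, $\mathrm{Var}_{\pi_t}(R_t)\ge\min_i\pi_t(i)\,|R_t|^2\ge|x_t|^2/5$ for large $t$. So $D_t$ is eventually increasing, a contradiction.
\end{proof}

\end{document}
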